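\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,natbib}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\calM}{\mathcal M}
\newcommand{\calF}{\mathcal F}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calS}{\mathcal S}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Ordered Transport Maps:\\ Coercivity, Stability, and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Admissible transport is harder to learn than unconstrained transport, and we determine by how much. Let a convex cone in $\R^d$ specify the allowed displacements, and let $m$ be the number of dimensions it constrains, with $d+m\ge4$. For marginals with bounded densities and a strictly admissible coupling, the minimax rates for the ordered quadratic cost and for its optimal map in $L^1$ are $n^{-2/(d+m)}$ and $n^{-1/(d+m)}$, up to logarithms. A partial order therefore doubles the effective dimension. The main tool is a quantitative Brenier theorem for every strongly convex displacement cost, infinite values included: the $L^1$ distance from any plan to the optimal map is at most a constant times the square root of its excess cost. We also prove that soft ordered transport with penalty $\lambda$ approaches hard ordered transport at rate $\lambda^{-1/2}$ in cost and $\lambda^{-1/4}$ in map, and that cost and map are H\"older stable. For partial orders these exponents are optimal, and without strict admissibility no estimator of the cost is uniformly consistent.
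\end{abstract}

\noindent\textbf{Keywords:} Optimal transport, stochastic order, Monge problem, quantitative stability, exact penalization, minimax estimation.

\section{Introduction}

Ordered transport moves one probability law onto another using only displacements that an order permits. \citet{LY} propose it as a geometry for reliable learning. They define a hard problem, which forbids inadmissible moves, and a soft problem, which penalizes them, and prove that the soft value tends to the hard one. Their convergence theorem gives no rate for the value. They also ask how the number of samples needed depends on the dimension and on the complexity of the order.

The usual quantitative theory of optimal transport does not apply. It relies on Lipschitz or semiconcave dual potentials. Under a hard order, potentials may jump or fail to exist, and the regularity constants of the soft problem diverge with the penalty. We develop estimates that are uniform in the penalty, and they lead to the following answer.
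\begin{quote}
\emph{In the sample complexity of ordered transport, each constrained dimension counts twice. The shape of the cone does not affect the ex\-po\-nent.}
\end{quote}

\paragraph{The result at a glance.}
For a cone that constrains $m$ of $d$ dimensions, Theorem~\ref{thm:minimax} gives, up to logarithms,
\[
\boxed{\ \text{error in the ordered cost}\ \approx\ n^{-2/(d+m)},\qquad
\text{error in the ordered map}\ \approx\ n^{-1/(d+m)}.\ }
\]
One finite transport problem attains both rates, and the estimated map is admissible at every point.

\paragraph{Guiding example.}
Give the plane its coordinatewise order, and cut a square into horizontal strips of height $\delta$. Put a periodic pattern of period $\sqrt\delta$ in each strip, with opposite phases in neighboring strips. Take as target the same picture moved to the right, with all phases reversed. No mass may move down, so each particle stays in its strip and must correct its phase by about $\sqrt\delta$. Now raise the target by $\delta$. The phases agree, and the optimal map becomes a translation. A perturbation of size $\delta$ has moved the map by $\sqrt\delta$. We show that this is the worst case, and that sampling noise can trigger it.

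\paragraph{How to read the paper.}
Table~\ref{tab:map} lists the theoretical blocks. Sections~\ref{sec:maps} and~\ref{sec:stability} are deterministic, and Section~\ref{sec:minimax} contains the statistical theorem. The appendices prove the estimates on potentials and the lower bounds.

\begin{table}[t]
\centering\small
\caption{The main results and their roles.}\label{tab:map}
\begin{tabular}{L{0.16\linewidth}L{0.25\linewidth}L{0.15\linewidth}L{0.32\linewidth}}
\toprule
Block & Hypothesis & Result & Meaning\\
\midrule
Maps & bounded source density & Theorem~\ref{thm:brenier} & Nearly optimal plans are near one map\\
Finite price & margin & Theorem~\ref{thm:cap} & A bounded penalty enforces the order\\
Stability & bounded densities, margin & Theorem~\ref{thm:stability} & Rates in the penalty and in the marginals\\
Estimation & bounded densities, margin & Theorem~\ref{thm:minimax} & The effective dimension is $d+m$\\
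Limits & partial order & Proposition~\ref{prop:sharp} & The exponents are sharp and the margin is needed\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contribution.}
The first contribution is a coercivity inequality for transport plans. Its constant depends only on the dimension, a density bound, and the lower convexity bound of the cost. It therefore survives the passage from soft to hard constraints, even when the hard problem has no dual solution.

The second contribution is an exact penalty theorem on arbitrary compact ordered spaces. It gives bounded potentials without connected supports or lower bounds on densities. Together with coercivity, it yields the sharp soft-to-hard and stability exponents.

The third contribution is the minimax theorem, with lower bounds for every cone. A gap of logarithmic factors remains between its upper and lower bounds.

\section{Background and Positioning}

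Optimal maps for finite strictly convex costs go back to \citet{Bre} and \citet{GM}. \citet{JS} add a convex constraint on the displacement, under conditions that cover polyhedra and planar convex bodies. Existence for norms and for more general convex costs is due to \citet{CD} and \citet{BB}. These results are qualitative, and our existence statements overlap with them.

Quantitative stability of maps was developed by \citet{DM} and extended to power costs by \citet{MT}. Recent work on sharp exponents and coercivity includes \citet{Mer}, \citet{Ford}, \citet{Ruan} and \citet{OAI}. Our contribution concerns hard constraints and bounds uniform in the penalty, which to our knowledge have not been treated. The proof combines three familiar ideas: second differences of potentials, as in the quadratic theory; divergence estimates for transport fields \citep{Car}; and the covariance formula for the derivative of an entropic map \citep{CP}.

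For costs with infinite values, \citet{BPP} and \citet{KS} obtain dual potentials from strict feasibility, under further hypotheses such as absolute continuity and connected support. Our margin is a quantitative form of their strict feasibility.

Without an order, the quadratic cost is estimable at rate $n^{-2/d}$ for $d\ge5$, which is optimal up to logarithms \citep{Chi,MNW}. \citet{HR} treat smooth maps. \citet{Rio} and \citet{MW} use transport to measure the violation of stochastic dominance, whereas we study optimal transport subject to dominance. Our lower bounds use the moment-matching method of \citet{LNS} and \citet{CL}, which \citet{NWR} applied to Wasserstein distances.

Let $\B$ be the closed unit ball of $\R^d$, let $\Pi(\mu,\nu)$ be the set of couplings, and let $W_q$ be the Wasserstein distance. For a displacement cost $h$, write
\[
\OT_h(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int h(y-x)\dd\pi(x,y).
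\]

\begin{assumption}[Standing cone assumptions]
$K\ne\R^d$ is a closed convex cone with nonempty interior, and $x\preceq y$ means $y-x\in K$. We fix $e$ with $e+\B\subset K$. The rank of the order is $m=d-\dim N$, where $N=K\cap(-K)$.
\end{assumption}

The relation is a partial order exactly when $m=d$. Put
\[
\eta(z)=\dist(z,K),\qquad h_\lambda(z)=|z|^2+\lambda\eta(z)^2,\qquad H_\lambda=\OT_{h_\lambda},\qquad 0\le\lambda\le\infty,
\]
with $\infty\cdot0=0$. Then $H_\lambda$ and $H=H_\infty$ are the squared soft and hard values of \citet{LY} for $p=2$.

A pair $(\mu,\nu)$ has \emph{margin} $\sigma>0$ if some coupling satisfies $y-x+\sigma\B\subset K$ almost surely. This coupling need not be optimal, so the constraint can still bind. Let $\calM=\calM(K,\sigma,\kappa)$ be the set of pairs of probability measures on $\B$ with densities at most $\kappa$ and margin $\sigma$. Unless stated otherwise, the constants $c,C>0$ depend only on $K,\sigma,\kappa$.

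We use two standard facts on compact metric spaces \citep[Chapter 1]{San}. First, for a continuous cost, Kantorovich duality holds and is attained by a \emph{conjugate pair}: continuous functions $\varphi,\psi$, each the $c$-transform of the other. Second, if continuous costs increase pointwise to a possibly infinite cost, then the optimal values converge and the limit problem has a minimizer.

\section{Ordered Transport Maps}\label{sec:maps}

This section uses only the strong convexity of the cost. Put $C_d=2d^2|\partial\B|$, where $|\partial\B|$ is the area of the unit sphere.

\begin{lemma}[Two-plan inequality]\label{lem:two}
Let $h\in C^1(\R^d)$ with $h-|\cdot|^2$ convex, and let $\psi\in C(\B)$. Define
\[
\varphi(x)=\min_{y\in\B}\{h(y-x)-\psi(y)\},\qquad g(x,y)=h(y-x)-\varphi(x)-\psi(y)\ge0 .
\]
If $X,Y,Y'$ are random points of $\B$ and $X$ has density at most $\kappa$, then
\[
\big(\E|Y-Y'|\big)^2\le C_d\,\kappa\;\E\big[g(X,Y)+g(X,Y')\big].
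\]
\end{lemma}

Thus few source points have two distant destinations that are both nearly optimal. The proof bounds the spread of the good destinations by the divergence of a bounded vector field, whose integral is a boundary term.

\begin{proof}
For $\tau>0$ and $\xi\in\R^d$ put
\[
F_\tau(x,\xi)=\tau\log\int_\B\exp\Big(\frac{\psi(y)+\langle\xi,y\rangle-h(y-x)}{\tau}\Big)\dd y .
\]
Let $Z,Z'$ be independent, with density proportional to the integrand, and let $\bar y(x,\xi)=\E Z\in\B$. Differentiating under the integral gives
\[
\Delta_\xi F_\tau=\frac{\E|Z-Z'|^2}{2\tau},\qquad
\operatorname{div}_x\bar y=\frac{\E\langle Z-Z',\nabla h(Z-x)-\nabla h(Z'-x)\rangle}{2\tau}.
\]
Strong convexity gives $\operatorname{div}_x\bar y\ge2\Delta_\xi F_\tau$. By the divergence theorem and $|\bar y|\le1$,
\[
\Delta_\xi\int_\B F_\tau(x,\xi)\dd x\le\tfrac12|\partial\B| .
\]
The integral is convex in $\xi$, so its second derivative in each unit direction $\omega$ obeys the same bound. As $\tau\to0$, $F_\tau$ converges locally uniformly to $F(x,\xi)=\max_{y\in\B}\{\psi(y)+\langle\xi,y\rangle-h(y-x)\}$. Hence, for $s>0$,
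\begin{equation}\label{eq:second}
\int_\B\big[F(x,s\omega)+F(x,-s\omega)-2F(x,0)\big]\dd x\le\tfrac12|\partial\B|\,s^2 .
\end{equation}
The integrand is nonnegative. Since $F(x,0)=-\varphi(x)$, it is also at least $s|\langle\omega,y-y'\rangle|-g(x,y)-g(x,y')$ for all $y,y'\in\B$. Therefore
\[
s\,\E|\langle\omega,Y-Y'\rangle|\le\E[g(X,Y)+g(X,Y')]+\tfrac12\kappa|\partial\B|s^2 .
\]
Optimize in $s$ and sum over the $d$ coordinate directions.
\end{proof}

\begin{theorem}[Quantitative Brenier theorem under constraints]\label{thm:brenier}
Let $h:\R^d\to(-\infty,\infty]$ be lower semicontinuous with $h-|\cdot|^2$ convex. Let $\mu,\nu$ be probability measures on $\B$ with $\OT_h(\mu,\nu)<\infty$, and let $\mu$ have density at most $\kappa$. Then the optimal plan is unique and is induced by a map $T$. Every $\pi\in\Pi(\mu,\nu)$ satisfies
\[
\Big(\int|y-T(x)|\dd\pi\Big)^2\le C_d\,\kappa\Big(\int h(y-x)\dd\pi-\OT_h(\mu,\nu)\Big).
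\]
\end{theorem}

The theorem applies to every $h_\lambda$ with the same constant, and it needs no margin. We write $T_\lambda$ for the soft optimal map and $T=T_\infty$ for the hard one.

\begin{proof}
Let $h^{(k)}$ be $|\cdot|^2$ plus the Moreau envelope of $h-|\cdot|^2$ with parameter $1/k$. These costs satisfy the hypotheses of Lemma~\ref{lem:two} and increase to $h$. Glue $\pi,\pi'\in\Pi(\mu,\nu)$ conditionally independently given $X$, and apply the lemma to an optimal conjugate pair for $h^{(k)}$. This gives
\[
(\E|Y-Y'|)^2\le C_d\kappa\Big(\int h\dd\pi+\int h\dd\pi'-2\,\OT_{h^{(k)}}(\mu,\nu)\Big).
\]
Let $k\to\infty$. If $\pi=\pi'$ is optimal, then $Y=Y'$ almost surely, so this plan is induced by a map $T$. Keeping it as $\pi'$ and letting $\pi$ vary gives the inequality, and hence uniqueness.
\end{proof}

\begin{corollary}[The Monge problem for convex costs]
Let $f:\R^d\to[0,\infty]$ be convex and lower semicontinuous. Let $\mu,\nu$ have finite second moments, with $\mu$ absolutely continuous and $\OT_f(\mu,\nu)<\infty$. Then some optimal plan for $f$ is induced by a map.
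\end{corollary}

This covers hard ordered transport for every exponent $p\ge1$. It also gives a short proof, for these marginals, of the known result for norms.

\begin{proof}
Among the optimal plans for $f$, which form a compact set, let $\pi$ minimize the quadratic cost. Every restriction of $\pi$ has the same two-stage optimality for its own marginals. It suffices to show that the restrictions on which $|x|$, $|y|$ and the source density are bounded are induced by maps. After normalizing and rescaling, we may therefore assume that the marginals lie in $\B$ and that $\mu$ has a bounded density.

Let $\pi_k$ be optimal for $|\cdot|^2+kf$. Comparison with $\pi$ gives $\int f\dd\pi_k\le\OT_f+4/k$, so every limit point of $\pi_k$ is optimal for $f$. The excess cost of $\pi$ for $|\cdot|^2+kf$ is at most $\int|y-x|^2\dd(\pi-\pi_k)$, and therefore tends to zero. By Theorem~\ref{thm:brenier}, the coordinate $y$ is a limit in $L^1(\pi)$ of functions of $x$.
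\end{proof}

\section{Margin and Stability}\label{sec:stability}

To compare different marginals or penalties, we need control of the potentials. We first show that a margin bounds them. This step holds on any compact ordered space.

\begin{theorem}[A finite price for the order]\label{thm:cap}
Let $\mathcal X$ be a compact metric space, partitioned into $k$ nonempty Borel sets of diameter at most $\sigma$. Let $\mathsf c\ge0$ be a lower semicontinuous cost. Suppose that some $\pi^0\in\Pi(\mu,\nu)$ satisfies, for $\pi^0$-almost every $(x,y)$,
\[
\mathsf c(x',y)\le A\quad\text{for all $x'$ within distance $\sigma$ of $x$}.
\]
Then $\mathsf c$ and $\min(\mathsf c,kA)$ have the same optimal value on $\Pi(\mu,\nu)$.
\end{theorem}

For hard ordered transport, this says that allowing inadmissible moves at the flat price $kA$ does not lower the cost.

\begin{proof}
By monotone approximation we may assume that $\mathsf c$ is continuous. Write an optimal dual pair as $(\varphi,-\chi)$, so that $\varphi(x)-\chi(y)\le\mathsf c(x,y)$. For each cell $Q$ put $a_Q=\sup_Q\varphi$, and let $I=\bigcup_Q[a_Q-A,a_Q)$.

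Under $\pi^0$, the condition $x\in Q$ implies $\chi(y)\ge a_Q-A$. If moreover $t\notin I$ and $\varphi(x)>t$, then $a_Q>t$, hence $a_Q-A>t$, hence $\chi(y)>t$. Thus $\mu(\varphi>t)\le\nu(\chi>t)$ for every $t\notin I$.

Put $\Phi(a)=|I\cap(-\infty,a)|$. This function is nondecreasing and $1$-Lipschitz, with values in $[0,kA]$. Therefore $\Phi(\varphi(x))-\Phi(\chi(y))\le\min(\mathsf c(x,y),kA)$. Finally,
\[
\int\Phi(\varphi)\dd\mu-\int\Phi(\chi)\dd\nu=\int_I\big[\mu(\varphi>t)-\nu(\chi>t)\big]\dd t\ge\int\varphi\dd\mu-\int\chi\dd\nu ,
\]
because the integrand is nonpositive outside $I$. Weak duality completes the proof.
\end{proof}

Return to $\B$. Let $\Lambda=4k$, where $k$ is the size of a fixed partition of $\B$ into Borel sets of diameter at most $\sigma$. Define the \emph{capped soft cost}
\[
\bar h_\lambda(z)=|z|^2+\min\{\lambda\eta(z)^2,\Lambda\}.
\]
It lies between $\min(h_\lambda,\Lambda)$ and $h_\lambda$. Theorem~\ref{thm:cap} with $A=4$ gives
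\begin{equation}\label{eq:cap}
H_\lambda(\mu,\nu)=\OT_{\bar h_\lambda}(\mu,\nu)\qquad\text{for }(\mu,\nu)\in\calM .
\end{equation}
Let $\calF$ consist of the functions
\begin{equation}\label{eq:F}
f(x)=\min_{y\in\B}\{\bar h_\lambda(y-x)-\psi(y)\},\qquad x\in\R^d,\quad\lambda<\infty,\quad\psi\in C(\B),
\end{equation}
and their reflections $x\mapsto f(-x)$. Both members of a conjugate pair for $\bar h_\lambda$ extend to elements of $\calF$. Put $\|\alpha-\alpha'\|_\calF=\sup_{f\in\calF}|\int f\dd(\alpha-\alpha')|$, and
\[
r_n=\begin{cases}(\log n/n)^{2/(d+m)},&d+m>4,\\ (\log n)^{3/2}n^{-1/2},&d+m=4.\end{cases}
\]

\begin{lemma}[Size of the potential class]\label{lem:class}
Let $\alpha$ be a probability measure on $\B$ with density at most $\kappa$.
\begin{enumerate}
\item[(a)] $\int\sup_{|z|\le\delta}|f(x+z)-f(x)|\dd\alpha(x)\le C\delta$ for all $f\in\calF$ and $0<\delta\le2$.
\item[(b)] $\|\alpha-\alpha'\|_\calF\le C\,W_q(\alpha,\alpha')^{q/(q+1)}$ for every probability measure $\alpha'$ on $\B$ and $1\le q<\infty$.
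\item[(c)] If $d+m\ge4$, the empirical measure of $n\ge3$ samples satisfies $\E\|\alpha_n-\alpha\|_\calF\le Cr_n$.
\end{enumerate}
\end{lemma}

Up to a fixed smooth function, potentials are monotone in the $m$ constrained directions and concave in the others. Accuracy $\delta$ therefore requires cells of side $\delta$ in the former and $\sqrt\delta$ in the latter. There are $\delta^{-(d+m)/2}$ such cells, which explains the exponent. Appendix~\ref{app:class} gives the proof.

\begin{proposition}[Transfer between marginals]\label{prop:transfer}
Let $(\mu,\nu)\in\calM$ and $\lambda<\infty$. Let $\mu',\nu'$ be any probability measures on $\B$, and put $\Delta=\|\mu-\mu'\|_\calF+\|\nu-\nu'\|_\calF$. Let $(\varphi',\psi')$ be an optimal conjugate pair for $\bar h_\lambda$ and $(\mu',\nu')$. Let $S(x)$ be a measurable minimizer of $h_\lambda(y-x)-\psi'(y)$ over $y\in\B$. Then
\[
|\OT_{\bar h_\lambda}(\mu',\nu')-H_\lambda(\mu,\nu)|\le\Delta,\qquad \|S-T_\lambda\|_{L^1(\mu)}^2\le2C_d\kappa\Delta .
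\]
\end{proposition}

\begin{proof}
For the first bound, use \eqref{eq:cap} and test each optimal conjugate pair on the other marginals. For the second, apply Lemma~\ref{lem:two} to $h_\lambda$ and $\psi'$, with $X\sim\mu$, $Y=S(X)$ and $Y'=T_\lambda(X)$. Then $g(X,Y)=0$. Since $h_\lambda\ge\bar h_\lambda$, the function $\varphi$ of that lemma is at least $\varphi'$. Hence
\[
\E g(X,Y')\le H_\lambda(\mu,\nu)-\int\varphi'\dd\mu-\int\psi'\dd\nu\le2\Delta.\qedhere
\]
\end{proof}

\begin{theorem}[Soft-to-hard rate and stability]\label{thm:stability}
Let $(\mu,\nu)$ and $(\mu',\nu')$ belong to $\calM$, with hard optimal maps $T$ and $T'$.
\begin{enumerate}
\item[(a)] For $\lambda\ge1$, we have $0\le H(\mu,\nu)-H_\lambda(\mu,\nu)\le C\lambda^{-1/2}$ and $\|T-T_\lambda\|_{L^1(\mu)}\le C\lambda^{-1/4}$.
\item[(b)] Let $1\le q<\infty$ and $W=W_q(\mu,\mu')+W_q(\nu,\nu')$. Then $|H(\mu,\nu)-H(\mu',\nu')|\le CW^{q/(q+1)}$. If $\mu'=\mu$, then also $\|T-T'\|_{L^1(\mu)}\le CW^{q/(2q+2)}$.
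\end{enumerate}
\end{theorem}

Part (a) is a uniform, quantitative form of the soft-to-hard theorem of \citet{LY}. By part (b), the hard cost is $\frac12$-H\"older and the hard map is $\frac14$-H\"older with respect to $W_1$.

\begin{proof}
(a) Put $\delta=(\Lambda/\lambda)^{1/2}$. Since $H\le4$, we may assume that $\delta|e|\le1$. Fix a finite $\lambda'$ and an optimal conjugate pair $(\varphi,\psi)$ for $\bar h_{\lambda'}$, with $\varphi$ extended by \eqref{eq:F}. If $\eta(y-x)\le\delta$, then $y-x+\delta e\in K$. Otherwise $\lambda\eta(y-x)^2\ge\Lambda$. In both cases, for $x,y\in\B$,
\[
\varphi(x-\delta e)+\psi(y)\le\bar h_{\lambda'}(y-x+\delta e)\le h_\lambda(y-x)+C\delta .
\]
Weak duality, Lemma~\ref{lem:class}(a) and \eqref{eq:cap} give $H_\lambda\ge H_{\lambda'}-C\delta$. Let $\lambda'\to\infty$. The hard optimal plan has excess cost $H-H_\lambda$ in the soft problem, so Theorem~\ref{thm:brenier} gives the bound for maps.

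(b) Lemma~\ref{lem:class}(b) gives $\Delta\le CW^{q/(q+1)}$ in Proposition~\ref{prop:transfer}. By \eqref{eq:cap}, the pair $(\varphi',\psi')$ is also dual optimal for $h_\lambda$. When $\mu'=\mu$, we may therefore take $S$ to be the soft optimal map for $(\mu,\nu')$. This proves both bounds for finite $\lambda$, with constants independent of $\lambda$. Part (a) lets us pass to the limit.
\end{proof}

\section{Minimax Rates}\label{sec:minimax}

We observe $n$ independent samples from each of $\mu$ and $\nu$. Take $\lambda=n$, and solve the finite transport problem between the empirical measures with cost $\bar h_\lambda$. Let $\widehat H$ be its value. Let $(\widehat\varphi,\widehat\psi)$ be the conjugate pair on $\B$ obtained from a dual solution by $c$-transforms. With measurable choices, define
\[
S(x)\in\operatorname*{arg\,min}_{y\in\B}\{h_\lambda(y-x)-\widehat\psi(y)\},\qquad \widehat T(x)=x+P_K(S(x)-x),
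\]
where $P_K$ is the Euclidean projection onto $K$. Then $x\preceq\widehat T(x)$ for every $x$, even when the empirical measures are not ordered.

\begin{theorem}[The statistical price of an order]\label{thm:minimax}
Assume $d+m\ge4$. For every $(\mu,\nu)\in\calM$ and $n\ge3$,
\[
\E|\widehat H-H|\le Cr_n,\qquad \E\|\widehat T-T\|_{L^1(\mu)}\le C\sqrt{r_n}.
\]
Conversely, for every cone $K$ there are $\sigma_0,\kappa_0>0$ such that, for $\sigma\le\sigma_0$, $\kappa\ge\kappa_0$ and all large $n$,
\[
\inf_{H_n^*}\sup_{\calM}\E|H_n^*-H|\ge\frac{c\,n^{-2/(d+m)}}{(\log n)^5},\qquad
\inf_{T_n^*}\sup_{\calM}\E\|T_n^*-T\|_{L^1(\mu)}\ge\frac{c\,n^{-1/(d+m)}}{(\log n)^5}.
\]
The infima range over all estimators, even those that know $\mu$.
\end{theorem}

The condition $d+m\ge4$ excludes only the half-line and the half-plane. Formally setting $m=0$ recovers the unconstrained exponent $2/d$.

\begin{proof}
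Apply Proposition~\ref{prop:transfer} to the empirical measures. Lemma~\ref{lem:class}(c) gives $\E\Delta\le Cr_n$. By Theorem~\ref{thm:stability}(a), replacing $H_\lambda$ and $T_\lambda$ by $H$ and $T$ adds errors $Cn^{-1/2}\le Cr_n$ and $Cn^{-1/4}\le C\sqrt{r_n}$. Since $T(x)-x\in K$, the projection does not increase the error. The lower bounds are proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{proposition}[Sharpness and necessity of the margin]\label{prop:sharp}
Let $m=d\ge2$, with $\sigma$ small enough and $\kappa$ large enough.
\begin{enumerate}
\item[(a)] None of the four exponents in Theorem~\ref{thm:stability} can be increased.
\item[(b)] Replace $\calM$ by the set of all pairs on $\B$ with densities at most $\kappa$ and $H<\infty$. Then $\sup(H-H_\lambda)\ge c$ for every finite $\lambda$, and the minimax risk for $H$ is at least $c$ for every $n$.
\end{enumerate}
\end{proposition}

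The proof, in Appendix~\ref{app:sharp}, reuses the construction behind the minimax lower bound.

\section{Consequences for Reliable Learning}

\paragraph{Order complexity.}
Suppose that $m$ of $d$ features may not decrease. Learning the optimal admissible map to accuracy $\eps$ takes $\eps^{-(d+m)}$ samples in the worst case, up to logarithms. The coordinatewise order and the causal order of a light cone have the same exponent, $2d$.

\paragraph{Certification.}
Suppose that a solver returns an ordered plan with duality gap $\eps$. By Theorem~\ref{thm:brenier}, its mean distance from the optimal map is at most $(C_d\kappa\eps)^{1/2}$. This certificate needs neither a margin nor any regularity of the map.

\paragraph{Conditional order-risk.}
All constants are deterministic. Let a random pair of measures belong to $\calM$ almost surely, and let $\rho$ be a monotone, positively homogeneous and subadditive conditional risk functional, as in \citet{LY}. Theorem~\ref{thm:stability}(a) gives
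\[
\rho(H_\lambda)\le\rho(H)\le\rho(H_\lambda)+C\lambda^{-1/2}\rho(1).
\]
The penalty can therefore be chosen without knowing the evidence on which $\rho$ conditions.

\section{Conclusion}

Hard ordered transport has a quantitative theory despite its rough potentials. Strong convexity turns cost estimates into map estimates, a margin bounds the potentials, and the rank of the cone sets their statistical complexity. The exact logarithmic factors remain open, as do the rates for smooth densities and for cones that vary with position.

\appendix

\section{Proof Details for the Potential Class}\label{app:class}

We prove Lemma~\ref{lem:class}. By reflection, it suffices to treat $f$ of the form \eqref{eq:F}. On each fixed bounded set, the oscillation of $f$ is at most $C$. Moreover,
\begin{equation}\label{eq:structure}
f(x)-|x|^2=\min_{y\in\B}\Big\{-2\langle x,y\rangle+\min\{\lambda\eta(y-x)^2,\Lambda\}+|y|^2-\psi(y)\Big\}.
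\end{equation}
The penalty term does not decrease when $x$ moves along $K$, and it is constant along $N$.

\subsection{Oscillation and Wasserstein bounds}
Let $|z|\le\delta$. Then $\delta e\pm z\in K$, so \eqref{eq:structure} gives
\[
f(x-\delta e)-C\delta\le f(x+z)\le f(x+\delta e)+C\delta\qquad(x\in\B).
\]
The supremum in (a) is thus at most $f(x+\delta e)-f(x-\delta e)+C\delta$. The Lebesgue integral of this bound over $\B$ is at most $C\delta$, because the two translates of $\B$ differ by a set of volume $O(\delta)$. This proves (a).

For (b), take an optimal coupling for $W_q$ and split it according to whether $|x-x'|\le\delta$. Part (a) and Markov's inequality give $\|\alpha-\alpha'\|_\calF\le C\delta+C(W_q/\delta)^q$. Choose $\delta=W_q^{q/(q+1)}\le2$.

\subsection{Anisotropic approximation}
Choose a basis of $N^\perp$ consisting of vectors of $K$, and a basis of $N$. These give affine coordinates $(u,v)\in\R^m\times\R^{d-m}$, which we scale so that $\B\subset[0,1)^d$. By \eqref{eq:structure}, the function $\tilde f=f-|x|^2+C\sum_iu_i$ is nondecreasing in each $u_i$, and concave and $C$-Lipschitz in $v$.

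Let $\calQ_j$ partition $[0,1)^d$ into boxes with sides $4^{-j}$ in $u$ and $2^{-j}$ in $v$. Each box has volume $|Q|=2^{-jD}$, where $D=d+m$. Let $e_Q$ be the error of the best uniform affine approximation to $f$ on $Q$. We claim that
\begin{equation}\label{eq:approx}
\sum_{Q\in\calQ_j}|Q|\,e_Q\le C4^{-j}.
\end{equation}
The quadratic function $f-\tilde f$ contributes $O(4^{-j})$ on each box, so consider $\tilde f$. Write $Q=U\times V$. Let $u^-,u^+$ be the least and greatest corners of $U$, let $v_0$ be the center of $V$, and put $f^\pm=\tilde f(u^\pm,\cdot)$. Take an affine function $a(v)\ge f^+(v)$ with equality at $v_0$. On $Q$ we have $0\le a-\tilde f\le a-f^-$. The last function is convex and nonnegative, so its maximum is attained at a vertex $v_0+w$ of $V$. Adding its value at $v_0-w$ bounds the error by
\[
2\big[f^+(v_0)-f^-(v_0)\big]+\sum_w\big[2f^-(v_0)-f^-(v_0+w)-f^-(v_0-w)\big],
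\]
where $w$ ranges over the vertex offsets.

For fixed $V$, the first bracket telescopes along the diagonal chains of boxes $U$. There are at most $m4^{j(m-1)}$ chains among $4^{jm}$ boxes, so its average is $O(4^{-j})$. For fixed $U$ and $w$, consider a chain of centers with step $2w$. Concavity and the Lipschitz bound show that the second brackets sum to $O(|w|)=O(2^{-j})$ along this chain. The number of chains is an $O(2^{-j})$ fraction of the number of boxes $V$, so this average is also $O(4^{-j})$. This proves \eqref{eq:approx}.

\subsection{The empirical bound}
Let $j_*$ be the largest integer with $2^{j_*D}\le n/\log n$. For $j\le j_*$ put
\[
Z_j=\max_{Q\in\calQ_j}\ \sup_{a\text{ affine},\ |a|\le1\text{ on }Q}\ \frac1{|Q|}\Big|\int_Qa\dd(\alpha_n-\alpha)\Big| .
\]
Up to a constant, it suffices to test $d+1$ affine functions on each box. Each resulting variable is bounded and has variance at most $C|Q|$. Bernstein's inequality and a union bound give $\E Z_j\le C(2^{jD}\log n/n)^{1/2}$.

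Normalize $f$ to vanish at one point of $\B$, and let $f_j$ be its best piecewise affine approximation on $\calQ_j$. Write $f=f_0+\sum_{j=1}^{j_*}(f_j-f_{j-1})+(f-f_{j_*})$. By \eqref{eq:approx}, the $j$th increment contributes at most $C4^{-j}Z_j$ to $|\int f\dd(\alpha_n-\alpha)|$, and $f_0$ contributes at most $CZ_0$. The remainder contributes at most
\[
\sum_{Q\in\calQ_{j_*}}e_Q\,(\alpha_n+\alpha)(Q)\le C4^{-j_*}(1+Z_{j_*}).
\]
These bounds are uniform in $f$. Therefore
\[
\E\|\alpha_n-\alpha\|_\calF\le C4^{-j_*}+C\sqrt{\frac{\log n}{n}}\sum_{j\le j_*}2^{j(D/2-2)}\le Cr_n .\qed
\]

\section{Proof Details for the Lower Bounds}\label{app:lower}

\subsection{Two indistinguishable priors}\label{app:priors}
Let $L=\lceil\log n\rceil$ and $t=L^{-5}$. For polynomials $P$ of degree at most $L$, the Markov brothers' inequality gives $\|P''\|_\infty\le L^4\|P\|_\infty$ on $[-1,1]$. The functional $P\mapsto\frac12(P(t)+P(-t))-P(0)$ therefore has norm at most $t/L$. By the Hahn--Banach theorem, it is represented by a signed measure $\beta$ on $[-1,1]$ of total variation at most $t/L$, which we may symmetrize. Its parts $\beta^\pm$ have equal mass. Let $\mathsf P_0$ and $\mathsf P_1$ be the normalizations of
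\[
\delta_0+\beta^+\qquad\text{and}\qquad\tfrac12(\delta_t+\delta_{-t})+\beta^- .
\]
These laws are symmetric and have the same moments up to degree $L$. They satisfy $\E_0|\theta|\le t/L$ and $t/2\le\E_1|\theta|\le2t$.

In both constructions below, $\mu$ is fixed. The target has $M$ disjoint pairs of sets carrying uniform masses $w(1-\theta_j)$ and $w(1+\theta_j)$, and is otherwise fixed. We will have $nw=O(1)$ and $c\sqrt n\le M\le Cn$. Draw the $\theta_j$ independently from $\mathsf P_0$ or from $\mathsf P_1$.

The likelihood is a polynomial in $\theta_j$ whose degree is the number of samples in pair $j$. Hence the two mixtures agree on the event that no pair receives more than $L$ samples. Their total variation distance is at most $M(2nw)^{L+1}/(L+1)!=o(1)$. By Chebyshev's inequality, the averages of $|\theta_j|$ and of $(\theta_j)_+$ are within $o(t)$ of their means with probability tending to one.

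Consequently, suppose that a functional is at most $a$ under one prior and at least $a+\gamma$ under the other, each with probability tending to one. Then its minimax risk is at least $c\gamma$, since thresholding a better estimator would distinguish the mixtures.

\subsection{Blocks and reduced costs}
We use source blocks $A_i$ and target blocks $B_i$, centered at $a_i$ and $b_i$, each of mass one. A fixed dilation and normalization produce probability measures on $\B$, and change all quantities by constant factors. Write $\pi_{ij}=\pi(A_i\times B_j)$ and $z_i=b_i-a_i$. Given numbers $\alpha_i$, put
\[
\varphi(x)=\alpha_i-2\langle z_i,x-a_i\rangle\ \text{ on }A_i,\qquad
\psi(y)=|z_i|^2-\alpha_i+2\langle z_i,y-b_i\rangle\ \text{ on }B_i .
\]
The \emph{reduced cost} $|y-x|^2-\varphi(x)-\psi(y)$ equals $|y-x-z_i|^2$ on $A_i\times B_i$. Let $\widetilde H$ be its minimum over ordered plans. The parameters $\theta_j$ will affect only block $1$, where $z_1=0$ and $\alpha_1=0$. Thus $H-\widetilde H$ does not depend on $\theta$.

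For maps we use a scale $s>0$ and the functional
\[
\calS_i(T)=\int_{A_i}\min\{|T(x)-x-z_i|^2,s^2\}\dd\mu .
\]
It is $2s$-Lipschitz on $L^1(\mu)$. A gap $\gamma$ in $\calS_i$ therefore gives risk at least $c\gamma/s$ for $T$.

Finally, fix a linear form $\ell$ that vanishes on $N$ and satisfies $\ell(z)\ge\dist(z,N)$ on $K$. It exists because $K\cap N^\perp$ contains no line.

\subsection{Cones of rank $m<d$}
Use orthonormal coordinates $(u,v)\in N^\perp\times N$, and let $r$ be the first coordinate vector of $N$. Put
\[
A_1=B_1=[0,1]^d,\qquad A_0=A_1+Rr-(\sqrt d+1)e,\qquad B_0=A_1+Rr+(\sqrt d+1)e .
\]
The measures on $A_0$ and $B_0$ are uniform. Sending $A_0$ to $B_1$ and $A_1$ to $B_0$ has margin one. Take $\alpha_0=0$, and fix $R$ so large that the reduced cost on these two off-diagonal blocks is at least one.

Let $k=\lceil n^{1/(d+m)}\rceil$, $\delta=k^{-2}$ and $s=1/(k_0k)$, where $k_0$ is a large fixed integer. Divide $A_1$ into $M\asymp n$ cells with sides $\delta$ in $u$ and $s$ in $v$. In each cell, take the corner box with sides $\delta/2$ and $s/4$, and its translate by $sr/2$. Let $\mu$ give each box the mass $w=1/(2M)$. Let $\nu$ give the two boxes of cell $j$ the masses $w(1\mp\theta_j)$. All densities are bounded. Put $\Theta=w\sum_j|\theta_j|$.

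Moving the surplus within each cell is admissible, and so is translating $A_0$ to $B_0$. Thus $\widetilde H\le s^2\Theta/4$, and the optimal plan has $\pi_{10}=\pi_{01}\le s^2\Theta/4$. Since $\int_{A_1}\ell\dd\mu=\int_{B_1}\ell\dd\nu$, we have
\[
\int_{A_1\times B_1}\ell(y-x)\dd\pi\le C\pi_{10}.
\]
An admissible move between boxes with different $u$-projections has $\ell(y-x)\ge\delta/2$. Such moves therefore carry mass at most $C\Theta/k_0^2$.

On the other hand, mass at least $\Theta$ must leave its own box. For large $k_0$, mass at least $\Theta/2$ thus moves to another box with the same $u$-projection, at distance at least $s/4$. Hence
\[
s^2\Theta/32\le\calS_1(T)\le\widetilde H\le s^2\Theta/4 .
\]
With probability tending to one, $\Theta=o(t)$ under $\mathsf P_0$ and $\Theta\ge t/5$ under $\mathsf P_1$. The risks for $H$ and $T$ are at least $cs^2t$ and $cst$. This proves the lower bounds of Theorem~\ref{thm:minimax} for $m<d$.

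\subsection{Partial orders}\label{app:pointed}
Let $m=d\ge2$. Block $1$ will hide a small forced flow. Block $2$, modeled on the guiding example, will turn that flow into a large change of the map.

\paragraph{Position of the blocks.}
Choose a unit vector $r\in\partial K$, and a linear form $\ell_0\ge0$ on $K$ with $\ell_0(r)=0$ and $\ell_0(e)=1$. Note that $-r\notin K$. For a small fixed $\eps>0$ put
\[
a_0=-r-2\eps e,\quad b_0=\eps e,\qquad a_1=b_1=r-\eps e,\qquad a_2=0,\quad b_2=r .
\]
The difference $b_j-a_i$ is interior to $K$ for $(i,j)=(0,0),(0,1),(0,2),(1,2),(2,0)$. It lies outside $K$ for $(1,0)$ and $(2,1)$. Let the blocks be balls of a fixed radius, much smaller than $\eps$, so that these relations hold uniformly on the blocks. The cyclic plan on $(0,1),(1,2),(2,0)$ has a fixed margin. The measures on $A_0$ and $B_0$ are uniform.

Take $(\alpha_0,\alpha_1,\alpha_2)=(4,0,1)$. The reduced cost is $O(\eps)$ on $(0,1),(0,2),(1,2)$, and it is $2+O(\eps)$ on $(2,0)$. The constants here depend only on $|e|$. For an ordered plan, mass balance gives $\pi_{01}=\pi_{12}$ and $G:=\pi_{20}=\pi_{12}+\pi_{02}$. Its reduced cost is therefore
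\begin{equation}\label{eq:reduced}
E_0+E_1+E_2+(2+O(\eps))\,G,\qquad E_i=\int_{A_i\times B_i}|y-x-z_i|^2\dd\pi .
\end{equation}

\paragraph{Block 1.}
Let $\delta$ be small and $w=\delta^d$. In the hyperplane $a_1+\ker\ell$, well inside $A_1$, choose $M\asymp\delta^{1-d}$ points $p_j$ at mutual distances at least $(2\|\ell\|+3)\delta$. Put
\[
P_j^-=p_j+\delta\B,\qquad P_j^+=P_j^-+3\delta e,\qquad \mu(P_j^\pm)=w,\qquad\nu(P_j^\pm)=w(1\mp\theta_j).
\]
For both measures, spread the remaining mass uniformly on a fixed ball in $A_1\cap\{\ell<\ell(a_1)\}$.

Since $\ell(e)\ge\|\ell\|$, every move from $P_j^+$ to this ball or to any $P_i^-$ decreases $\ell$. A move to $P_i^+$ with $i\ne j$ has $\ell(y-x)\le2\delta\|\ell\|<|y-x|$. None of these moves is admissible. The surplus in $P_j^+$ must therefore go to $B_2$, and every ordered plan has
\[
G\ge\pi_{12}\ge F:=w\sum_j(\theta_j)_+ .
\]
Conversely, one can achieve $\pi_{12}=F$ with $E_1=O(\delta^2)$. When $\theta_j<0$, translate the surplus by $3\delta e$. When $\theta_j>0$, export the surplus and fill the deficit from $A_0$.

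\paragraph{Block 2.}
Write $x=\xi r+\zeta e+x'$ with $x'\in\ker\ell_0\cap r^\perp$. Fix a small constant $\varrho>0$. For an integer $J$ and a small $s>0$, let $U$ be the comb
\[
U=\Big\{x:\ \xi\in\bigcup_{0\le i<\lfloor\varrho/(4s)\rfloor}[4is,(4i+1)s],\quad0\le\zeta\le\frac{\varrho}{2J},\quad|x'|\le\varrho\Big\}.
\]
For $0\le j<J$, source slice $j$ and target slice $j$ are
\begin{equation}\label{eq:slices}
U+\frac{j\varrho}{J}e+2s\,o_j\,r\qquad\text{and}\qquad r+U+\frac{j\varrho}{J}e+2s\,o_j'\,r,
\end{equation}
where $o_j=j\bmod2$ and $o_j'=1-o_j$. Each slice carries uniform mass $1/J$, so the densities are bounded.

Because $\ell_0\ge0$ on $K$, an admissible move cannot lower the slice index. A move that keeps the index has $|y-x-r|\ge c_0s$, where $c_0\in(0,1]$ depends only on $r,e,\ell_0$. The index has the same law in $A_2$ as in $B_2$, and mass $G$ leaves the block. The integral of the index increase over $A_2\times B_2$ is thus at most $JG$. Hence the hard optimal map satisfies
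\begin{equation}\label{eq:stay}
\calS_2(T)\ge(1-G-JG)\,c_0^2s^2 .
\end{equation}

We use two competitors with $G=F$ and $E_0=0$. The first exports a fraction $F$ of every slice, and translates the rest to the target slice of the same index by $(1\pm2s)r$. It has $E_2\le4s^2$. The second is available when $F\ge1/J$. It exports the top slice and translates every other slice to the next index by $r+\varrho e/J$. It then exports a further common fraction of these slices, to reach the total $F$. It has $E_2=O(J^{-2})$. In both cases the exports of block $1$ fill the deficit in $B_2$.

\paragraph{The two regimes.}
Set $s^2=1/(100J)$, and suppose that $J\to\infty$ with $J\delta^2\to0$.

If $JF\le1/100$, the first competitor and \eqref{eq:reduced} give $G\le\widetilde H\le1/(10J)$ for the optimal plan. Then \eqref{eq:stay} applies.

If $1\le JF\le10$, then $\widetilde H\ge F\ge1/J$. Comparing the optimal plan with the second competitor in \eqref{eq:reduced} gives $G=O(1/J)$ and $E_2\le(O(\eps)+o(1))/J$. Also $\calS_2(T)\le E_2+s^2G$.

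Fixing $\eps$ small enough, we obtain
\begin{equation}\label{eq:regimes}
\begin{aligned}
JF\le1/100&\quad\Longrightarrow\quad\widetilde H\le1/(10J),&&\calS_2(T)\ge\tfrac45c_0^2s^2,\\
1\le JF\le10&\quad\Longrightarrow\quad\widetilde H\ge1/J,&&\calS_2(T)\le\tfrac15c_0^2s^2 .
\end{aligned}
\end{equation}

Take $\delta=n^{-1/d}$ and $J=\lceil5/(wMt)\rceil\asymp1/(\delta t)$. By Appendix~\ref{app:priors}, the first regime holds under $\mathsf P_0$ and the second under $\mathsf P_1$, with probability tending to one. The risks for $H$ and $T$ are at least $c\delta t$ and $c\sqrt{\delta t}$. This completes the proof of Theorem~\ref{thm:minimax}.\qed

\subsection{Sharpness and necessity of the margin}\label{app:sharp}

\paragraph{Stability exponents.}
Use Appendix~\ref{app:pointed} with $J=\lceil1/(wM)\rceil\asymp1/\delta$, and compare $\theta\equiv0$ with $\theta\equiv1$. The targets differ by moving mass $O(\delta)$ a distance $O(\delta)$, so $W_q\le C\delta^{(q+1)/q}$. By \eqref{eq:regimes}, the costs differ by at least $c\delta$ and the maps by at least $c\sqrt\delta$.

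\paragraph{Soft-to-hard exponents.}
Keep this $J$, and take $\theta\equiv1$ and $\delta=\gamma\lambda^{-1/2}$, with a small fixed $\gamma$ and $\lambda\to\infty$. The hard problem is in the second regime. The soft problem may move each surplus by $-3\delta e$, at total cost at most $C\lambda\delta^2wM\le C\gamma^2/J$, and keep every index in block $2$. For small $\gamma$, its reduced value is thus at most $1/(10J)$. Hence $H-H_\lambda\ge c\lambda^{-1/2}$.

For the soft optimal plan put $V=\pi_{10}+\pi_{21}$. These two blocks have penalty at least $c\lambda$, and mass balance gives $\pi_{01}+\pi_{02}+\pi_{12}\le3(G+V)$. For large $\lambda$, therefore,
\[
G+V+\lambda\int_{A_2\times B_2}\eta(y-x)^2\dd\pi\le\frac1{10J}.
\]
Lowering the index by $i\ge1$ requires $\eta\ge ci/J$. The integral of the index decrease is thus $O(J/\lambda)=o(1)$. It follows that the mass changing index is at most $J(G+V)+o(1)$. As in \eqref{eq:stay}, we get $\calS_2(T_\lambda)\ge\frac45c_0^2s^2$. Comparison with \eqref{eq:regimes} gives $\|T-T_\lambda\|_{L^1(\mu)}\ge cs\ge c\lambda^{-1/4}$. This proves Proposition~\ref{prop:sharp}(a).

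\paragraph{Pairs without a margin.}
Use block $2$ alone, with $s$ fixed and arbitrary offsets $o,o'\in\{0,1\}^J$ in \eqref{eq:slices}. Ordered plans exist, and every ordered plan keeps the index. If $o'=o$, then $H\le1$. If $o'=1-o$, expanding $|y-x|^2$ around $r$ gives
\[
H\ge1+c_0^2s^2+\frac{4s}{J}\sum_j(o_j'-o_j).
\]
For alternating offsets and even $J$, the sum vanishes. Exchanging neighboring slices gives $H_\lambda\le1+C(1+\lambda)/J^2$. Letting $J\to\infty$ proves the first claim of (b).

For the second, draw $o$ uniformly and compare $o'=o$ with $o'=1-o$. The two laws of the data agree unless two of the $2n$ samples share an index, which has probability $O(n^2/J)$. As $J\to\infty$, the values of $H$ are separated by $c_0^2s^2/2$ with probability tending to one.\qed

\end{document}
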